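# OPTIMAL CHANGE-POINT ESTIMATION IN INVERSE PROBLEMS WITH DEPENDENT LATENT VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We locate a jump of a density when the variables $X_1,\dots,X_n$ are observed with independent errors whose known characteristic function decays like $|\omega|^{-\alpha}$, $\alpha>1/2$. The $X_i$ may be strongly dependent: we assume only that dependence inflates the variance of sample means by at most a factor $\tau\le n$. For Hölder smoothness $s$ on either side of the jump we attain the rate
$$n^{-(s+1)/(2s+2\alpha+1)}+n^{-1/2}\tau^{(2\alpha-1)/(4\alpha)}+\tau/n$$
in probability, and in quadratic mean under a sixth-moment condition. If the error density has smooth tails, this rate is minimax, already for clusters of size $\tau$ and for Markov chains with relaxation time $\tau$. The same rate holds in errors-in-variables regression with a smooth design density and conditionally independent responses. Where the middle term dominates, we find the exact local minimax constant in the density problem, for clustered data and errors such as gamma or Laplace.

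## 1. INTRODUCTION

A jump of an otherwise smooth function may mark a threshold in a population or the end of the support of a distribution. From $n$ direct and independent observations it can be located to within order $n^{-1}$; see Korostelev (1987) for the white noise model. Measurement errors blur the jump and make the problem ill-posed.

Neumann (1997) treated this situation in deconvolution and in errors-in-variables regression. For a degree of ill-posedness $\alpha\ge1$ and a function that is Lipschitz off the jump, he obtained the minimax rate $n^{-1/(\alpha+3/2)}$. Goldenshluger, Tsybakov and Zeevi (2006) showed in the white noise model that smoothness $s$ gives the rate $n^{-(s+1)/(2s+2\alpha+1)}$ when $\alpha>1/2$. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a,b) developed this theory further and studied adaptation. Delaigle and Gijbels (2006) derived a limit distribution in the density model.

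These results concern independent data or white noise. In time series and in clustered samples, however, the latent variables are dependent even if the errors are not. For estimation of the density itself this setting was studied by Masry (1991), Comte, Dedecker and Taupin (2008) and Kulik (2008). We use an observation from that literature: deconvolution amplifies variances, but not covariances between different observations. Wang (1999) and Wishart and Kulik (2010) considered change-points under long memory in models without errors in the variables. We know of no minimax result for the location of a jump when the latent variables are dependent.

Here we remove the independence of the $X_i$ from Neumann's theorem and determine what this costs. Let $\tau$ bound the inflation of variances, so that the latent sample has effective size $n/\tau$. The rate for independent data survives up to $\tau=n^{2\alpha/(2s+2\alpha+1)}$. Beyond $\tau=n^{2\alpha/(2\alpha+1)}$ the rate is $\tau/n$, as for $n/\tau$ error-free observations. In between there is a third rate, which is slower than both and does not depend on $s$. It arises because a wider test function reduces the noise due to the errors but collects more noise from the latent sample. The bandwidth then balances two variances, and the bias is negligible.

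Under a tail condition like Neumann's, we show that all three rates are optimal. Under one more condition on the errors, we compute the local minimax constant for clustered data in the intermediate range.

The last step of our estimator is the zero-crossing device of Goldenshluger, Tsybakov and Zeevi (2006). The lower bounds use Neumann's perturbations with vanishing moments. The new step there is to split a displacement of the jump into two parts. The high frequencies are hidden by the errors, and the low frequencies by the dependence.

## 2. THE DECONVOLUTION PROBLEM

We observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
Every $X_i$ has density $f$. The $\varepsilon_i$ are i.i.d. with known density $f_\varepsilon$ and are independent of $(X_1,\dots,X_n)$.

For $s>0$, let $\|g\|_{(s)}$ be the maximum of the supremum norms of $g,\dots,g^{(\lceil s\rceil-1)}$ and of the Hölder constant of the last derivative, with exponent $s-\lceil s\rceil+1$. Fix a compact interval $\Theta$ and constants $L,c_0>0$. We assume that $f$ belongs to
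$$\mathcal F=\big\{f_-1_{(-\infty,\vartheta)}+f_+1_{[\vartheta,\infty)}:\ \vartheta\in\Theta,\ \|f_\pm\|_{(s)}\le L,\ |J|\ge c_0\big\},$$
where $J=f_+(\vartheta)-f_-(\vartheta)$. The derivatives may jump at $\vartheta$ as well. The case $s=1$ covers Neumann's class.

Write $\hat g(\omega)=\int g(x)e^{i\omega x}dx$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$, $\tau$ or the unknown distribution. Our assumptions are as follows.

**(A1)** $|\hat f_\varepsilon(\omega)|\asymp(1+|\omega|)^{-\alpha}$ on $\mathbb R$, for some $\alpha>1/2$.

**(A2)** For some $\tau\in[1,n]$ and all bounded $g$,
$$\operatorname{var}\Big(\sum_{i=1}^n g(X_i)\Big)\le n\tau\,Eg^2(X_1).$$

For the quadratic risk we also use

**(A3)** For all bounded $g$,
$$\Big\|\sum_{i=1}^n \{g(X_i)-Eg(X_i)\}\Big\|_6\le C\big\{(n\tau\,Eg^2(X_1))^{1/2}+\tau\|g\|_\infty\big\}.$$

Three kinds of dependence serve as examples.

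* $\mathcal C(\tau)$, *cluster samples*. Here $\tau$ is an integer, and consecutive blocks of length $\tau$ are independent; the last block may be shorter. The dependence within a block is arbitrary.
* $\mathcal M(\tau)$, stationary *Markov chains* whose transition operator has norm at most $1-1/\tau$ on the centred functions in $L_2(f)$.
* $\mathcal L(D)$, $0<D<1$, stationary sequences with possibly *long memory*: $|\operatorname{cov}(g(X_1),g(X_{1+j}))|\le j^{-D}\operatorname{var}g(X_1)$ for all bounded $g$ and all $j\ge1$.

**Lemma 2.1.** *Members of $\mathcal C(\tau)$ satisfy (A2) and (A3). Members of $\mathcal M(\tau)$ satisfy both with $\min(2\tau,n)$ in place of $\tau$. Members of $\mathcal L(D)$ satisfy (A2) with $\tau\asymp n^{1-D}$.*

For $\chi\in C_c^\infty(\mathbb R)$ and $0<h\le1$, define $\gamma_{\chi,h}$ by $\hat\gamma_{\chi,h}(\omega)=h\hat\chi(h\omega)/\hat f_\varepsilon(-\omega)$. Then $E\gamma_{\chi,h}(x+\varepsilon_1)=\chi(x/h)$, so
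$$\hat A_\chi(t,h)=\frac1n\sum_{i=1}^n\gamma_{\chi,h}(Y_i-t)\quad\text{has mean}\quad A_\chi(t,h)=\int\chi\Big(\frac{x-t}h\Big)f(x)\,dx. \tag{2.2}$$
Note that $\partial_t\hat A_\chi=-h^{-1}\hat A_{\chi'}$ and $\partial_tA_\chi=-h^{-1}A_{\chi'}$.

We use two test functions in $C_c^\infty$. The first, $\varphi$, equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The second satisfies
$$\psi(0)=1,\qquad\int_0^\infty x^j\psi(x)\,dx=\int_{-\infty}^0x^j\psi(x)\,dx=0\quad\text{for integers }0\le j<s. \tag{2.3}$$
After a dilation we may also assume that $\psi\ge1/2$ on $[-3,3]$. Put
$$e(h)=(\tau h/n)^{1/2}+(h^{1-2\alpha}/n)^{1/2}.$$

**Lemma 2.2.** *Assume (A1) and (A2). For fixed $\chi\in C_c^\infty$, uniformly in $t$, $h\le1$ and $f\in\mathcal F$:*

(i) $\partial_tA_\chi(t,h)=J\chi((\vartheta-t)/h)+O(h^{s\wedge1})$;

(ii) $A_\psi(\vartheta,h)=O(h^{s+1})$;

(iii) *if $h\gtrsim\tau/n$, then $\|\hat A_\chi(t,h)-A_\chi(t,h)\|_q\lesssim e(h)$ for $q=2$, and under (A3) also for $q=6$.*

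Fix $h_*\le1$ so small that the remainder in (i) is less than $c_0/4$ in modulus for $\chi=\varphi,\psi$ and $h\le h_*$. Given a bandwidth $h\le h_*$, let $h_j=2^jh$ for $0\le j\le j_*$, where $h_*/2<h_{j_*}\le h_*$. The estimator has two steps; ties are broken by taking the smallest point.

1. Let $t_{j_*}$ maximize $|\hat A_{\varphi'}(t,h_{j_*})|$ over the points of $h_{j_*}\mathbb Z$ within distance 1 of $\Theta$. For $j=j_*-1,\dots,0$, let $t_j$ maximize $|\hat A_{\varphi'}(t,h_j)|$ over the points of $h_j\mathbb Z$ within distance $3h_j$ of $t_{j+1}$.
2. Let $\hat\vartheta$ minimize $|\hat A_\psi(t,h)|$ over $|t-t_0|\le2h$.

Define
$$\Delta(n,\tau)=n^{-(s+1)/(2s+2\alpha+1)}+n^{-1/2}\tau^{(2\alpha-1)/(4\alpha)}+\tau/n. \tag{2.4}$$
With $\tau_1=n^{2\alpha/(2s+2\alpha+1)}$ and $\tau_2=n^{2\alpha/(2\alpha+1)}$, there are three ranges.

| Range | Largest term in (2.4) | Bandwidth $\bar h$ |
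|---|---|---|
| I: $\tau\le\tau_1$ | first | $n^{-1/(2s+2\alpha+1)}$ |
| II: $\tau_1<\tau\le\tau_2$ | second | $\tau^{-1/(2\alpha)}$ |
| III: $\tau>\tau_2$ | third | $\tau/n$ |

Substitution shows that in each range
$$\max\{\tau/n,\ n^{-1/(2\alpha+1)}\}\le\bar h\le1,\qquad \bar h^{s+1}+e(\bar h)\lesssim\Delta(n,\tau)\lesssim\bar h. \tag{2.5}$$

**Theorem 2.1.** *Assume (A1) and (A2), and let $h\asymp\bar h$, $h\le h_*$. Then, uniformly over densities $f\in\mathcal F$,*
$$P\big(|\hat\vartheta-\vartheta|>x\,\Delta(n,\tau)\big)\le C/x\qquad\text{for all }x>0. \tag{2.6}$$
*If (A3) holds as well, then*
$$E(\hat\vartheta-\vartheta)^2\le C\Delta(n,\tau)^2. \tag{2.7}$$

*Remark 1.* For $s=\tau=1$, (2.7) is Neumann's bound. For Laplace errors and $s=1$, the three rates are $n^{-2/7}$, $n^{-1/2}\tau^{3/8}$ and $\tau/n$, with transitions at $\tau=n^{4/7}$ and $\tau=n^{4/5}$. Thus clusters of size $n^{4/7}$ do not affect the rate. Applying the theory for independent data to one observation per cluster would give only $n^{-6/49}$.

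At a logarithmic cost, neither $\tau$ nor $s$ has to be known. Suppose that $s$ lies in a known compact subset of $(0,\infty)$, and choose $\psi$ and $h_*$ to suit all these values. Put $\ell=\log n$ and run Step 1 with $h=K(\ell/n)^{1/(2\alpha+1)}$. Let $\hat\vartheta_j$ be the result of Step 2 with $(t_j,h_j)$ in place of $(t_0,h)$, and let $e_j=K(\ell h_j^{1-2\alpha}/n)^{1/2}$. In the manner of Goldenshluger and Lepski (2011), let $\hat\jmath$ minimize
$$\operatorname{crit}(j)=\max_{i\le j}\big(|\hat\vartheta_j-\hat\vartheta_i|-2e_i\big)_++2e_j .$$

**Theorem 2.2.** *Assume (A1), (A2) and that $f_\varepsilon$ is bounded. Let the constant $K$ be large enough. Then for large $n$ the estimator $\hat\vartheta_{\hat\jmath}$ satisfies (2.6), and under (A3) also (2.7), with $\Delta(n/\ell,\tau/\ell)$ in place of $\Delta(n,\tau)$.*

We do not claim that these logarithmic factors are the best possible.

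## 3. ERRORS-IN-VARIABLES REGRESSION

Now we observe pairs $(Y_i,Z_i)$, with $Y_i$ as in (2.1), and the jump belongs to a regression function $m\in\mathcal F$. The $X_i$ have a common density $f_X$, and the errors are independent of all the $(X_i,Z_i)$.

**(A4)** $\|f_X\|_{(s)}\le C$ and $f_X\ge c>0$ on $\Theta$. Given $\mathbf X=(X_1,\dots,X_n)$, the $Z_i$ are independent, with $E(Z_i\mid\mathbf X)=m(X_i)$ and $E(|Z_i|^q\mid\mathbf X)\le C$.

The function $f=mf_X$ lies in a class $\mathcal F$ with other constants and has the same change-point as $m$. We replace $\hat A_\chi$ by
$$\hat A_\chi(t,h)=\frac1n\sum_{i=1}^nZ_i\,\gamma_{\chi,h}(Y_i-t),$$
whose mean is $A_\chi(t,h)$ for this $f$. The estimator is otherwise unchanged.

**Theorem 3.1.** *Assume (A1), (A2) and (A4) with $q=2$, and let $h\asymp\bar h$, $h\le h_*$. Then (2.6) holds uniformly over $m\in\mathcal F$. If (A3) holds and $q=6$, then so does (2.7).*

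## 4. LOWER BOUNDS

We need some regularity of the tails of $f_\varepsilon$. For $s=1$ the order of derivative is the one used by Neumann.

**(A5)** For some integer $\beta\ge s+2\alpha$, the density $f_\varepsilon$ has a continuous and integrable $\beta$th derivative outside a compact interval.

The Laplace density and the gamma densities with shape $\alpha>1/2$ satisfy (A1) and (A5).

**4.1. The rate in deconvolution.** Call a probability density $f_0\in\mathcal F$ *interior* if

* $\|f_\pm\|_{(s)}<L$ and $|J|>c_0$;
* its change-point $\vartheta_0$ is interior to $\Theta$;
* $f_0$ is positive everywhere, as are the limits $\lambda_\pm=f_0(\vartheta_0\pm)$.

Such densities exist when $L$ is large enough.

**Theorem 4.1.** *Assume (A1), (A5) and that $\mathcal F$ contains an interior density. Let $\mathcal P$ be $\mathcal C(\tau)$ or $\mathcal M(\tau)$ with $1\le\tau\le n$, or $\mathcal L(D)$ with $\tau=n^{1-D}$. Then for all large $n$,*
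$$\inf_{\tilde\vartheta}\ \sup\ P\big(|\tilde\vartheta-\vartheta|\ge c\,\Delta(n,\tau)\big)\ge c>0, \tag{4.1}$$
*where the supremum is over the laws in $\mathcal P$ with marginal density in $\mathcal F$.*

Hence $\Delta(n,\tau)$ is the minimax rate in quadratic mean over $\mathcal C(\tau)$ and over $\mathcal M(\tau)$. Over $\mathcal L(D)$ the minimax rate in probability is $n^{-a}$, where
$$a=\min\Big\{\frac{s+1}{2s+2\alpha+1},\ \frac{1+(2\alpha-1)D}{4\alpha},\ D\Big\}.$$

**4.2. The rate in regression.** Here the lower bound holds even if the design density is known.

**Theorem 4.2.** *Assume (A1), (A5) and $L>c_0$. Let $f_X$ be a fixed positive density that satisfies (A4) and is constant near an interior point of $\Theta$. Let the responses be conditionally independent with values $\pm2L$. Then (4.1) holds for large $n$, with the supremum over $m\in\mathcal F$ and over the laws in $\mathcal C(\tau)$, or in $\mathcal M(\tau)$, with marginal density $f_X$.*

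**4.3. The exact constant in the intermediate range.** We return to deconvolution and add

**(A6)** $\omega^\alpha\hat f_\varepsilon(\omega)$ tends to a complex number $\kappa$ as $\omega\to+\infty$.

For the standard Laplace and gamma densities, $|\kappa|=1$.

Fix an interior density $f_0$ and put $w=(f_0*f_\varepsilon)(\vartheta_0)/|\kappa|^2$. Let $\mathcal F_\delta$ consist of the densities $f\in\mathcal F$ for which $f(\vartheta-)$, $f(\vartheta+)$ and $(f*f_\varepsilon)(\vartheta)$ are within $\delta$ of their values for $f_0$. Let
$$R_n(\delta)=n\,\tau^{1/(2\alpha)-1}\ \inf_{\tilde\vartheta}\ \sup\ E(\tilde\vartheta-\vartheta)^2,$$
where the supremum is over the laws in $\mathcal C(\tau)$ with marginal density in $\mathcal F_\delta$.

**Theorem 4.3.** *Assume (A1), (A5) and (A6). Let $\tau/\tau_1\to\infty$ and $\tau/\tau_2\to0$. Then $\liminf_nR_n(\delta)$ and $\limsup_nR_n(\delta)$ both converge, as $\delta\to0$, to*
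$$C_*=\frac{w^{1/(2\alpha)}\,\sin\big(\pi/(2\alpha)\big)}{(\lambda_+-\lambda_-)\big(\lambda_+^{1/(2\alpha)}-\lambda_-^{1/(2\alpha)}\big)} .$$

The constant is approached by the estimator of Theorem 2.1, with $\psi$ chosen according to $\lambda_\pm$ and $w$. The upper bound uses no property of the dependence other than (A2) and (A3).

## 5. PROOFS

For independent centred variables $\xi_i$ we use Rosenthal's inequality and the moment form of Bernstein's inequality:
$$E\Big(\sum\xi_i\Big)^6\lesssim\Big(\sum E\xi_i^2\Big)^3+\sum E\xi_i^6,\qquad \Big\|\sum\xi_i\Big\|_p\lesssim\Big(p\sum E\xi_i^2\Big)^{1/2}+p\max_i\|\xi_i\|_\infty. \tag{5.1}$$
The second holds for all $p\ge2$ with an absolute constant. Throughout, $N=n/\tau$ and $\Delta=\Delta(n,\tau)$.

**Proof of Lemma 2.1.** A cluster sample splits, by position within the block, into $\tau$ i.i.d. subsamples. Their sizes satisfy $\sum n_l^{1/2}\le(n\tau)^{1/2}$. Minkowski's inequality gives (A2) and, with (5.1), also (A3).

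For $\mathcal M(\tau)$ and $\mathcal L(D)$, (A2) follows by summing covariances and noting that it always holds with $\tau=n$.

It remains to prove (A3) for a chain with transition operator $P$. Take $g$ centred and expand $E(\sum g(X_i))^6$ over ordered indices. Write each $P^j$ as $\Pi_0+(P^j-\Pi_0)$, where $\Pi_0$ projects on the constants and $\|P^j-\Pi_0\|\le(1-1/\tau)^j$. The factors $\Pi_0$ cut the six indices into runs. A run of length one contributes zero. A run of length $l\ge2$, summed over its indices, contributes at most
$$n\tau^{l-1}Eg^2\,\|g\|_\infty^{l-2}\le\{(n\tau Eg^2)^{1/2}+\tau\|g\|_\infty\}^l.$$
The lengths add up to six, which gives (A3). □

**Proof of Lemma 2.2.** We treat the regression model at the same time. In the density model, read $Z_i=1$, $m=1$ and $f_X=f$.

(i) The step $J1_{[\vartheta,\infty)}$ gives the main term. The remainder $g=f-J1_{[\vartheta,\infty)}$ is Hölder of order $s\wedge1$ on $\mathbb R$. It contributes $-\int\chi'(x)\{g(t+hx)-g(t)\}dx=O(h^{s\wedge1})$.

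(ii) Apply Taylor's formula to $f_-$ and $f_+$ at $\vartheta$, and use (2.3).

(iii) Let $\gamma=\gamma_{\chi,h}$. By (A1), $|\hat\gamma(\omega)|\lesssim h^{1-\alpha}|\hat\chi(h\omega)|(1+|h\omega|)^\alpha$. Hence
$$\|\gamma\|_2^2\lesssim h^{1-2\alpha},\qquad\|\gamma\|_\infty\lesssim h^{-\alpha}.$$
Decompose $\hat A_\chi-A_\chi=U+W$, where
$$U=\frac1n\sum m(X_i)\chi\Big(\frac{X_i-t}h\Big)-A_\chi,\qquad W=\frac1n\sum\Big\{Z_i\gamma(Y_i-t)-m(X_i)\chi\Big(\frac{X_i-t}h\Big)\Big\}. \tag{5.2}$$
By (A2) or (A3), $\|U\|_q\lesssim(h/N)^{1/2}+1/N\lesssim(h/N)^{1/2}$.

Given $\mathbf X$, the summands of $W$ are independent and centred. Their variances are at most $Cv(X_i)$, where $v(x)=E\gamma^2(x+\varepsilon_1-t)$. The density of $Y_1$ is bounded, so $Ev(X_1)\lesssim h^{1-2\alpha}$. This settles $q=2$.

For $q=6$, (A3) and $\tau\lesssim nh$ give
$$\Big\|\sum v(X_i)\Big\|_3\lesssim nEv(X_1)+\tau\|v\|_\infty\lesssim nh^{1-2\alpha}.$$
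Rosenthal's inequality, applied conditionally, now yields
$$E(nW)^6\lesssim(nh^{1-2\alpha})^3+nh^{1-6\alpha}\lesssim(nh^{1-2\alpha})^3,$$
since $nh\gtrsim1$. □

**Proof of Theorems 2.1 and 3.1.** For $j<j_*$, let $\mathcal G_j$ be the set of points of $h_j\mathbb Z$ within $5h_j$ of $\vartheta$. Let $\mathcal G_{j_*}$ be the set of all candidates for $t_{j_*}$. These sets are nonrandom and have bounded cardinality. Define
$$\Omega_j=\Big\{\max_{t\in\mathcal G_j}|\hat A_{\varphi'}(t,h_j)-A_{\varphi'}(t,h_j)|\ge c_0h_j/4\Big\}.$$
Let $M$ be the largest $h_j$ for which $\Omega_j$ occurs, with $M=0$ if there is none.

We claim that $|t_j-\vartheta|\le h_j$ whenever $h_j>M$. We argue by downward induction on $j$. The candidates at level $j$ lie in $\mathcal G_j$ and include a point within $h_j/2$ of $\vartheta$. By Lemma 2.2(i), $|\hat A_{\varphi'}|>c_0h_j/2$ at that point. At candidates whose distance from $\vartheta$ is at least $h_j$, we have $|\hat A_{\varphi'}|<c_0h_j/2$. This proves the claim.

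Since $|t_j-t_{j+1}|\le3h_j$ always holds and $h_{j_*}\asymp1$, it follows that
$$|\hat\vartheta-\vartheta|\le C(h+M). \tag{5.3}$$

Next put
$$S=\sum_{\chi\in\{\psi,\psi'\}}\ \sup_{|t-\vartheta|\le3h}|\hat A_\chi(t,h)-A_\chi(t,h)|.$$
Bound each supremum by the value at $\vartheta$ plus the integral of the absolute derivative. Lemma 2.2(iii) then gives $\|S\|_q\lesssim e(h)\lesssim\Delta$.

If $M=0$, the interval in Step 2 contains $[\vartheta-h,\vartheta+h]$ and is contained in $[\vartheta-3h,\vartheta+3h]$. There $\partial_tA_\psi$ has constant sign and modulus at least $c_0/4$. By the definition of $\hat\vartheta$, we have $|A_\psi(\hat\vartheta,h)|\le|A_\psi(\vartheta,h)|+2S$. Together with Lemma 2.2(ii), and with (5.3) if $M>0$, this gives
$$|\hat\vartheta-\vartheta|\le C(h^{s+1}+S+M). \tag{5.4}$$

Finally, $e(h_j)/h_j\le2^{-j/2}e(h)/h$. Markov's inequality therefore gives
$$P(M\ge h_j)\lesssim2^{-jq/2}(\Delta/h)^q.$$
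Recall from (2.5) that $\Delta\lesssim h$. For $q=2$ the bound is $O(\Delta/h_j)$, and (2.6) follows from (5.4). For $q=6$,
$$EM^2\lesssim\sum_j4^jh^2\,8^{-j}(\Delta/h)^6\lesssim\Delta^2(\Delta/h)^4, \tag{5.5}$$
and (2.7) follows. □

**Proof of Theorem 2.2.** As $f_\varepsilon$ is bounded, $v\lesssim h_j^{1-2\alpha}$ everywhere at scale $h_j$. Apply the second inequality in (5.1) conditionally on $\mathbf X$, with $p=4\ell$. Since $nh_j\gtrsim\ell$, we get $\|W\|_p\lesssim(\ell h_j^{1-2\alpha}/n)^{1/2}$. The same bound holds for the $W$-part of $S$ at that scale.

There are $O(\ell)$ scales. Outside an event of probability $O(n^{-3})$, all $W$-terms in $\Omega_j$ and in $S$ are therefore bounded by
$$Ce_j/K\le CK^{-\alpha-1/2}h_j,$$
with $C$ independent of $K\ge1$. The exceptional event is negligible, since the estimation error is bounded.

Let $M'$ be the largest $h_j\ge1/N$ at which $|U|\ge c_0h_j/8$ somewhere on $\mathcal G_j$, for $\chi=\varphi'$; put $M'=0$ if there is none. As before, $P(M'>x/N)\lesssim x^{-q/2}$. For $K$ large, $M\le M'+1/N$.

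Let $S'_j$ be the $U$-part of $S$ at scale $h_j$ if $h_j\ge1/N$, and zero otherwise. Then $\|S'_j\|_q\lesssim(h_j/N)^{1/2}$. Use (5.3) at scales below $1/N$ and (5.4) at the others. For $K$ large and all $i\le j$,
$$|\hat\vartheta_i-\vartheta|\le e_i+T_j,\qquad T_j=C\Big(h_j^{s+1}+\sum_{i\le j}S'_i+M'+1/N\Big).$$
Since $e_j$ decreases in $j$, this gives $\operatorname{crit}(j)\le2T_j+2e_j$. Also $|\hat\vartheta_i-\hat\vartheta_j|\le\operatorname{crit}(i)+\operatorname{crit}(j)$ for all $i,j$. Hence
$$|\hat\vartheta_{\hat\jmath}-\vartheta|\le5(T_j+e_j)\quad\text{for every }j.$$
Choose $h_j$ of the order of the bandwidth $\bar h$ that belongs to $(n/\ell,\tau/\ell)$. The relations (2.5) do not require $\tau\ge1$, and applying them to this pair completes the proof. □

For the lower bounds, a *kernel* is a function $k\in C_c^\infty$ with integral one whose moments of orders $1,\dots,\beta-1$ vanish. Write $k_h=h^{-1}k(\cdot/h)$ and $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

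**Lemma 5.1.** *Assume (A1) and (A5). Let $h\le1$, and let $B$ be supported in $[-1,1]$ with $\|B\|_1\le c_1n^{-1/2}h^{1/2-\alpha}$. Put $b=B-B*k_h$. There are $R$ and $C$, not depending on $c_1$, such that*
$$n\|b*f_\varepsilon\|_2^2\le Cc_1^2,\qquad n\int_{|y|>R}|b*f_\varepsilon|\le Cc_1(nh^{2s+2\alpha+1})^{1/2}.$$

*Proof.* We have $|\hat b(\omega)|\lesssim\|B\|_1\min(1,|h\omega|^\beta)$. Plancherel's identity gives $\|b*f_\varepsilon\|_2^2\lesssim\|B\|_1^2h^{2\alpha-1}$.

Also $b*f_\varepsilon=B*(f_\varepsilon-k_h*f_\varepsilon)$. For large $R$, Taylor's formula with integral remainder and (A5) bound its $L_1$-norm on $\{|y|>R\}$ by $C\|B\|_1h^\beta$. Now use $\beta\ge s+2\alpha$. □

We combine this lemma with
$$H^2(p,p')\le\int_{|y|\le R}\frac{(p-p')^2}p+\int_{|y|>R}|p-p'|. \tag{5.6}$$

**Proof of Theorem 4.1.** Take $\vartheta_0=0$. We construct two laws of the data, with change-points $0$ and $t$, where $|t|\asymp\Delta$, and with $\int\min(dP_0,dP_1)\ge c$. The two-point argument then gives (4.1).

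*(i) Splitting the displacement.* Choose $\eta\in(0,1)$ so that $f_-$ and $f_+$ are bounded away from zero on $[-\eta,\eta]$. Let $\rho$ be a smooth probability density supported there. Put
$$B_t=(f_+-f_-)(1_{[0,\infty)}-1_{[t,\infty)}),\qquad b_t=B_t-B_t*k_h,\qquad d_t=B_t*k_h-\rho\int B_t .$$
Both $b_t$ and $d_t$ have integral zero. For small $t$,
$$f_t=f_0-b_t-d_t=f_0-B_t+\rho\int B_t$$
is a density in $\mathcal F$ with change-point $t$. Moreover,
$$\|B_t\|_1\lesssim|t|,\qquad\|B_t*k_h\|_\infty+\|d_t\|_\infty\lesssim|t|/h,\qquad\|d_t\|_2^2\lesssim t^2/h. \tag{5.7}$$

Let $t$ have the sign of $J$, so that $B_t\ge0$, and let $c_1$ be a small constant. In ranges I and II, take $h=\bar h$ and $|t|=c_1n^{-1/2}h^{1/2-\alpha}$. Then $nh^{2s+2\alpha+1}\le1$ and $|t|\le c_1h$, and for large $n$ all perturbations are supported in $[-\eta,\eta]$. In range III, take $|t|=c_1/N$.

The function $f_0*f_\varepsilon$ is continuous and positive, so it is bounded below on $[-R,R]$.

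*(ii) Range I.* Here $|t|=c_1h^{s+1}$, so $\|B_t*k_h\|_{(s)}\lesssim c_1$. Thus $f_0-b_t$ is itself a density in $\mathcal F$ with change-point $t$. Compare i.i.d. samples from $f_0$ and from $f_0-b_t$; these belong to all three classes. By Lemma 5.1 and (5.6), the squared Hellinger distance between the laws of the data is $O(c_1)$.

*(iii) Cluster samples in ranges II and III.* Given a decomposition $f=f^0+f^1$ into nonnegative parts, put $\nu=\int f^1$ and fill the blocks independently as follows.

* With probability $\nu$ the block is *constant*: all its members equal one draw from $f^1/\nu$.
* Otherwise it is *free*: its members are i.i.d. with density $f^0/(1-\nu)$.

Every $X_i$ then has density $f$.

In range II, decompose $f_0$ with $f^1=c_21_{[-\eta,\eta]}$, where $2c_2$ is the minimum of $f_-\wedge f_+$ on $[-\eta,\eta]$. Decompose $f_t$ as
$$f_t=(f^0-b_t)+(f^1-d_t). \tag{5.8}$$
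Both parts are nonnegative by (5.7), and $\nu$ is unchanged.

The data can be generated, by a rule that does not depend on the hypothesis, from two independent samples. One consists of $n$ draws from the law of $Y$ in a free block. The other consists of $\lceil N\rceil$ draws from the law of $X$ in a constant block. Since $f^0\ge f_0/2$, Lemma 5.1 and (5.6) show that the first contributes $O(c_1)$ to the squared Hellinger distance. By (5.7) the second contributes $O(Nt^2/h)=O(c_1^2)$, because $h^{-2\alpha}=\tau$.

In range III, make all blocks constant. The squared distance is then at most $\lceil N\rceil\,\|f_t-f_0\|_1=O(c_1)$.

*(iv) Markov chains in ranges II and III.* Use the same construction, but start a new block at each $i\ge2$ independently with probability $1/\tau$. The expected number of blocks is at most $1+N$. Conditioning on the blocks shows that the bounds in (iii) persist.

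Suppose first that $f^1=f1_\Gamma$ for a set $\Gamma$. Then $(X_i)$ is a stationary reversible Markov chain with transition operator $(1-1/\tau)\Pi+\Pi_0/\tau$. Here $\Pi$ is the orthogonal projection that leaves a function unchanged on $\Gamma$ and averages it over $\Gamma^c$. This chain belongs to $\mathcal M(\tau)$.

For a general decomposition, partition $\mathbb R$ into intervals $I$ of length at most $\zeta$. Choose $\Gamma$ so that $\int_{\Gamma\cap I}f=\int_If^1$ for every $I$. The processes built from $f^1$ and from $f1_\Gamma$ can be coupled so that corresponding $X_i$ lie in the same interval. The total variation distance between the laws of their data is at most
$$n\sup_{|x|\le\zeta}\|f_\varepsilon(\cdot-x)-f_\varepsilon\|_1,$$
which tends to zero with $\zeta$ for fixed $n$. So both hypotheses can be replaced by members of $\mathcal M(\tau)$ with the same marginals.

*(v) Long memory in ranges II and III.* Put $d=d_t$ in range II and $d=f_0-f_t$ in range III. In both cases $f_0\pm d$ are densities, and $\int d^2/f_0\lesssim c_1/N=c_1n^{-D}$.

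Let $(\sigma_i)$ be a stationary sequence of symmetric signs that is redrawn with probability $1/n$ at each step. Given the signs, let the $X_i$ be independent with densities $f_0-\sigma_id$. The marginal density is $f_0$. For small $c_1$,
$$0\le\operatorname{cov}(g(X_1),g(X_{1+j}))=(1-1/n)^j\Big(\int gd\Big)^2\le e^{-j/n}n^{-D}\operatorname{var}g(X_1)\le j^{-D}\operatorname{var}g(X_1).$$
Hence this law belongs to $\mathcal L(D)$.

With probability at least $1/6$, all $n$ signs are positive, and the $X_i$ are then i.i.d. with density $f_0-d$. As the alternative, take an i.i.d. sample from $f_t$. In range III, $f_0-d=f_t$. In range II the two densities differ by $b_t$, so the two laws of the data have squared Hellinger distance $O(c_1)$. In both cases $\int\min(dP_0,dP_1)\ge1/12$ for small $c_1$. □

**Proof of Theorem 4.2.** Let $f_X=c_X$ near the point $0$, taken to be interior to $\Theta$. Put $m_t=c_01_{[t,\infty)}$, with $h$ and $t>0$ of the sizes used above. Under a design density $g$, the pair $(Y,Z)$ has density $\frac12\{g\pm mg/(2L)\}*f_\varepsilon$ at $Z=\pm2L$. This is at least $g*f_\varepsilon/4$, so (5.6) can be applied for each value of $Z$.

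In range I, take independent data and compare $m_0$ with $m_0-b$. Here $b$ is formed as in Lemma 5.1 from $B=c_01_{[0,t)}$.

In range III, compare $m_0$ with $m_t$ and make all blocks constant. The two laws agree unless some block falls in $[0,t)$, which has probability $O(c_1)$.

In range II, take kernels $k^+$ and $k^-$ supported in $[2,3]$ and $[-3,-2]$, respectively. Put
$$B=c_X1_{[0,t)},\qquad b^\pm=B-B*k_h^\pm,\qquad d=b^--b^+.$$
Under $m_0$, use $f^1=\frac12f_X1_{\mathbb R\setminus[0,t)}$ and $f^0=f_X-f^1$. Under $m_t$, use $f^1-d$ and $f^0+d$. These are nonnegative for small $c_1$, and $d$ vanishes on $[0,t)$. The marginal density is $f_X$ in both cases.

In free blocks, $f^0$ changes by $b^--b^+$ and $mf^0$ changes by $-c_0b^+$, so Lemma 5.1 applies. Constant blocks avoid $[0,t)$, and $m_0=m_t$ elsewhere. They therefore contribute only $O(N\|d\|_2^2)=O(c_1^2)$.

The passage to Markov chains is as in (iv), with $0$ and $t$ among the points of the partition. □

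For Theorem 4.3, let $\lambda(x)=\lambda_-$ for $x<0$ and $\lambda(x)=\lambda_+$ for $x\ge0$. Put $J_0=\lambda_+-\lambda_-$ and
$$Q(\psi)=\int\lambda\psi^2+\frac w{2\pi}\int|\omega|^{2\alpha}|\hat\psi|^2,\qquad Q^*(k)=\int\frac{k^2}\lambda+\frac1{2\pi w}\int\frac{|1-\hat k|^2}{|\omega|^{2\alpha}}.$$

**Lemma 5.2.** *The infimum of $Q$ over $\psi\in C_c^\infty$ satisfying (2.3) is $J_0^2C_*$. The infimum of $Q^*$ over kernels is at most $1/(J_0^2C_*)$.*

*Proof.* The form $Q$ defines an equivalent norm on the Sobolev space $H^\alpha$. Evaluation at zero is continuous there, since $\alpha>1/2$. Let $G$ represent this functional with respect to $Q$. Then
$$\widehat{\lambda G}+w|\omega|^{2\alpha}\hat G=1,\qquad Q(G)=G(0),\qquad\min_{\psi(0)=1}Q(\psi)=1/G(0). \tag{5.9}$$

The moment conditions in (2.3) do not change the infimum. Indeed, $C_c^\infty$ is dense in $H^\alpha$. Take $\chi_j\in C_c^\infty(0,1)$ with $\int x^i\chi_j=\delta_{ij}$ for $0\le i,j<s$. The one-sided moments can be corrected by fixed multiples of $T^{-1-j}\chi_j(\pm x/T)$, whose norms tend to zero as $T\to\infty$.

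By (5.9), $Q^*(\lambda G)=Q(G)=G(0)$. For any kernel $k_0$, the difference $\lambda G-k_0$ thus lies in the Hilbert space with squared norm $\int(1+|\omega|^{-2\alpha})|\hat g|^2$. Functions with $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense in this space, and they are $\beta$th derivatives of Schwartz functions. As $\beta\ge\alpha$, the functions $\chi^{(\beta)}$ with $\chi\in C_c^\infty$ are dense too. Each $k_0+\chi^{(\beta)}$ is a kernel, so $\inf Q^*\le G(0)$.

It remains to compute $G(0)$. By reflection we may assume $J_0>0$. Define $r$ by $\hat r=(\lambda_++w|\omega|^{2\alpha})^{-1}$. It is even, bounded and integrable, because $\hat r\in L_1\cap H^1$. Equation (5.9) reads
$$G=r+J_0\,r*(1_{(-\infty,0)}G).$$
The linear operator on the right has $L_2$-norm at most $J_0/\lambda_+<1$. Iteration gives
$$G(0)=r(0)+\sum_{j\ge1}J_0^{\,j}\int_{x_1,\dots,x_j<0}r(x_1)r(x_2-x_1)\cdots r(-x_j)\,dx.$$

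We now use the cyclic argument of Spitzer (1956). The $j+1$ arguments of $r$ add up to zero. Cyclic shifts of them preserve both the integrand and Lebesgue measure. Almost everywhere, exactly one shift makes all proper partial sums negative, namely the one that starts after the largest partial sum. The $j$th integral therefore equals $r^{*(j+1)}(0)/(j+1)$. Hence
$$G(0)=\frac1{2\pi}\sum_{j\ge0}\frac{J_0^{\,j}}{j+1}\int\hat r^{\,j+1}=\frac1{2\pi J_0}\int\log\frac{\lambda_++w|\omega|^{2\alpha}}{\lambda_-+w|\omega|^{2\alpha}}\,d\omega.$$
For $p>1$ and $z>0$ we have $\int_{\mathbb R}\log(1+z|\omega|^{-p})\,d\omega=2\pi z^{1/p}/\sin(\pi/p)$. This gives $G(0)=1/(J_0^2C_*)$. □

**Proof of Theorem 4.3.** Put $h=\tau^{-1/(2\alpha)}$ and $\Delta_*^2=h/N=h^{1-2\alpha}/n$. The hypotheses on $\tau$ give
$$\Delta\sim\Delta_*,\qquad h^{s+1}=o(\Delta_*),\qquad\Delta_*=o(h),\qquad nh^{2s+2\alpha+1}\to0.$$

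*(i) Upper bound.* Fix $\psi$ satisfying (2.3). Choose $\varrho>0$ with $\psi\ge1/2$ on $[-3\varrho,3\varrho]$. Use the estimator with test function $\psi(\varrho\,\cdot)$ and bandwidth $\varrho h$. The statistic in Step 2 is then $\hat A_\psi(t,h)$.

With $M$ and $S$ as in (5.4), let $\Omega=\{M=0,\ S\le(\Delta_*h)^{1/2}\}$. Then $P(\Omega^c)\to0$ uniformly. By (5.4), (5.5), Hölder's inequality and $\|S\|_6\lesssim\Delta_*$, the contribution of $\Omega^c$ to the risk is $o(\Delta_*^2)$.

On $\Omega$, for large $n$, the statistic has opposite signs at $\vartheta\pm\varrho h$. Thus $\hat A_\psi(\hat\vartheta,h)=0$, and (5.4) gives $|\hat\vartheta-\vartheta|=o(h)$. Between $\vartheta$ and $\hat\vartheta$ we therefore have $\partial_t\hat A_\psi=J+o(1)$. It follows that
$$E(\hat\vartheta-\vartheta)^2\le(1+o(1))J^{-2}E\hat A_\psi(\vartheta,h)^2+o(\Delta_*^2).$$

The terms $U$ and $W$ in (5.2) are centred and uncorrelated. By (A2) and Lemma 2.2(ii),
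$$\frac{E\hat A_\psi(\vartheta,h)^2}{\Delta_*^2}\le\int\psi^2(x)f(\vartheta+hx)\,dx+\int\{h^\alpha\gamma_{\psi,h}(hx)\}^2(f*f_\varepsilon)(\vartheta+hx)\,dx+o(1).$$
The function in braces has Fourier transform $h^\alpha\hat\psi(\omega)/\hat f_\varepsilon(-\omega/h)$. By (A1), (A6) and dominated convergence, this converges in $L_2$ to a function of modulus $|\omega|^\alpha|\hat\psi|/|\kappa|$. The functions $f*f_\varepsilon$ are uniformly bounded and uniformly equicontinuous.

The right-hand side is therefore at most $Q(\psi)+O(\delta)+o(1)$, uniformly on $\mathcal F_\delta$. Let $n\to\infty$, then $\delta\to0$, and then minimize over $\psi$. Lemma 5.2 gives the upper bound $C_*$.

*(ii) Lower bound.* Fix a kernel $k$ and a small $\eta$. Use the densities $f_t$ from the proof of Theorem 4.1, now with $t=u\Delta_*$ for fixed $u\in\mathbb R$. They belong to $\mathcal F_\delta$ for large $n$. In (5.8) take
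$$f^1=\begin{cases}(1-\eta)(f_-\wedge f_+),&|x|\le(\Delta_*h)^{1/2},\\ (1-\eta)f_0,&(\Delta_*h)^{1/2}<|x|\le\eta,\\ 0,&|x|>\eta,\end{cases}\qquad f^0=f_0-f^1.$$
On $[-\eta,\eta]$ we have $f^0-B_t\ge\eta(f_-\wedge f_+)$ for large $n$. Since $t/h\to0$, (5.7) shows that both parts in (5.8) are nonnegative. The mass $\nu=\int f^1$ converges to a positive limit of order $\eta$.

Consider the experiment that consists of two independent samples:

* $n$ draws from $(f^0-b_t)*f_\varepsilon/(1-\nu)$;
* $\lceil(1+\eta)\nu N\rceil$ draws from $(f^1-d_t)/\nu$.

The cluster data can be generated from these samples unless there are too many constant blocks. The probability of that does not depend on $u$ and tends to zero. For bounded losses it thus suffices to bound the risk in this experiment, which we show to be locally asymptotically normal.

The Fourier transform of $x\mapsto\sqrt{nh}\,(b_t*f_\varepsilon)(hx)$ is
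$$\Delta_*^{-1}\hat B_t(\omega/h)\,\{1-\hat k(\omega)\}\,h^{-\alpha}\hat f_\varepsilon(\omega/h).$$
The factor $\Delta_*^{-1}\hat B_t(\omega/h)$ is bounded and tends to $uJ_0$. The whole expression therefore converges in $L_2$ to $uJ_0$ times a fixed function of modulus $|\kappa|\,|1-\hat k|\,|\omega|^{-\alpha}$. Likewise $\sqrt{Nh}\,d_t(h\,\cdot)\to uJ_0k$ in $L_2$.

Write the likelihood ratio of a single draw, relative to $u=0$, as $1+z_u$. By Lemma 5.1, the sum of $|z_u|$ over draws of the first sample outside $[-R,R]$ has expectation $o(1)$. These draws may be ignored.

For the remaining draws, $\sup|z_u|\to0$. This follows from (5.7), from $f^0\ge\eta f_0$, and from $\|b_t*f_\varepsilon\|_\infty\le\|b_t\|_2\|f_\varepsilon\|_2\to0$. Summing over these draws, we have $\sum Ez_u\to0$, because $b_t$ and $d_t$ have integral zero. The two $L_2$-limits above give
$$\sum Ez_uz_{u'}\to uu'I_\eta,$$
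where
$$I_\eta=J_0^2\bigg\{\frac{1+\eta}{1-\eta}\int\frac{k^2}\lambda+\frac{|\kappa|^2}{2\pi p_\eta}\int\frac{|1-\hat k|^2}{|\omega|^{2\alpha}}\bigg\},\qquad p_\eta=\lim_n\,(1-\nu)(f^0*f_\varepsilon)(0).$$
Consequently $\sum z_u-u\sum z_1\to0$ and $\sum z_u^2\to u^2I_\eta$ in probability. Lindeberg's theorem gives $\sum z_1\Rightarrow\mathcal N(0,I_\eta)$. The log-likelihood ratio is thus
$$u\sum z_1-u^2I_\eta/2+o_P(1).$$

We apply the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under this expansion, the asymptotic minimax risk for $u$ under a truncated quadratic loss, maximized over finite sets of values of $u$, is at least the expected loss of an $\mathcal N(0,1/I_\eta)$ variable. Letting the truncation level grow gives $\liminf_nR_n(\delta)\ge1/I_\eta$.

As $\eta\to0$, we have $p_\eta\to(f_0*f_\varepsilon)(0)$, and hence $I_\eta\to J_0^2Q^*(k)$. Minimizing over $k$ and using Lemma 5.2 gives $\liminf_nR_n(\delta)\ge C_*$. □
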